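# Dependence in the source changes the minimax rate for optimal transport maps in infinite dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ponnoprat and Imaizumi showed that optimal transport maps on a sequence space can be estimated at polynomial rates when their potentials are $\gamma$-smooth. We ask whether the rate changes when the coordinates of the source distribution are dependent. We determine the minimax exponent over all log-concave sources with bounded second moment. This class includes Gaussian processes and involves no density bounds. Under mixed smoothness, dependence has no effect on the exponent. Under anisotropic smoothness with weights $a_1\le a_2\le\cdots$, it makes estimation polynomially harder exactly when $1/a_1>1/a_2+2/a_3$. We compute the exponents for both independent and dependent coordinates. The semi-dual estimator attains them without tuning.

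## 1. Introduction

### 1.1. Background

Let $P$ be a probability measure on $\ell^2$, and let $T_0$ be the optimal transport map (OT map) from $P$ to $Q=(T_0)_\#P$ for the quadratic cost. We observe independent samples $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_n\sim Q$, and estimate $T_0$ in squared $L^2(P)$ loss. In functional data analysis, the coordinates are the basis coefficients of a random curve.

Ponnoprat and Imaizumi [PI] obtain polynomial rates by assuming that the potential of $T_0$ is $\gamma$-smooth, meaning that its Fourier coefficients decay at a prescribed speed in each coordinate. As they remark, smoothness is then measured under a product of uniform distributions, while the error is measured under $P$. Their example of a source is a product of log-concave distributions. Their revision [PI′] corrects the exponent and assumes upper and lower bounds on the finite-dimensional densities of $P$. This excludes Gaussian sources.

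A basis in which the map is smooth need not make the coefficients independent. This leads to our question:

> *Is a $\gamma$-smooth OT map harder to estimate when the coordinates of the source are dependent?*

We answer it for log-concave sources. Log-concavity holds for Gaussian processes and survives convex constraints such as positivity or monotonicity of the curves.

### 1.2. Our result

We use the smoothness classes of [PI]. They are described by numbers $b_1\ge b_2\ge\cdots$ proportional to $1/a_1,1/a_2,\dots$ (Section 3). Put $B_k=\sum_{i\ge k}b_i$.

**Theorem 1 (informal version of Corollary 5).** *The minimax risk is $n^{-2/(2+\theta)+o(1)}$, with $\theta$ as follows.*

| Smoothness | Log-concave, independent coordinates | All log-concave sources |
|---|---|---|
| Mixed | $\displaystyle\max_{k\ge3}\frac{k-2}{b_1^{-1}+\dots+b_k^{-1}-1}$ | the same |
| Anisotropic | $\displaystyle\max_{j\ge0}\frac{B_{j+3}}{1-\frac12\sum_{i\le j}b_i-b_{j+2}}$ | $\displaystyle\frac{B_3}{1-\max\{b_2,\ \frac{b_1+b_2}2-b_3\}}$ |

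*The two anisotropic exponents differ if and only if $b_1>b_2+2b_3$.*

The condition holds, for example, when $a_i\propto i^q$ with $q\ge1.2$.

Dependence matters because a smooth coordinate can borrow roughness from a rough one. Suppose that $X_k=mX_1$ for a large $m$. A rapidly oscillating function of $x_k$ is not an admissible potential. Its first-order Taylor polynomial about the point $mx_1$ has the same gradient on the support of $P$. However, this polynomial oscillates only in $x_1$, where oscillation is cheap.

### 1.3. Related work

**OT map estimation.** The semi-dual estimator, its quadratic stability, and the finite-dimensional minimax rate are due to Hütter and Rigollet [HR]. Divol, Niles-Weed and Pooladian [DNP] assume only a Poincaré inequality on the source. Their entropy bound corresponds to $\theta=b_1$ in the mixed case and $\theta=B_1$ in the anisotropic case, which exceed the values above. Balakrishnan and Manole [BM] treat strongly log-concave measures in finite dimension. Jin, Chan and Ghosh [JCG] treat Gaussian spaces with paired data.

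The closest work is [PI′]. It finds the index $\theta_-$ below under density bounds, for a modified norm on a Hilbert cube and with an additional coordinatewise component. Theorem 3(i) follows its lower-bound argument.

**Techniques.** Our variance term adapts the effective dimension of kernel regression [CD]. Splitting an operator into pieces controlled in different norms goes back to Cwikel [Cw]. Lemma 8(a) is in the spirit of the segment inequality of Cheeger and Colding [CC]. For Lipschitz regression under log-concave designs, see [BK].

### 1.4. Notation

The sets $\mathbb N_0^\infty$ and $\mathbb Z_0^\infty$ consist of finitely supported sequences. For $s\in\mathbb N_0^\infty$, let $|s|=\sum_is_i$, and let $s_{(1)}\ge s_{(2)}$ be its two largest entries. Put $\psi_\xi(x)=e^{2\pi\mathrm i\langle\xi,x\rangle}$. We write $\|\cdot\|_P$ for the $L^2(P)$ norm and $\|\cdot\|_2$ for the $L^2$ norm over one period. The symbols $\lesssim,\asymp$ hide constants. The symbol $\lessapprox$ hides a factor $n^{o(1)}$ that depends only on the fixed parameters of the model.

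## 2. Problem setting

Fix $D>0$. Let $\mathcal P_{\rm lc}$ be the set of probability measures on $\ell^2$ with log-concave finite-dimensional marginals and $\mathbb E\|X\|^2\le D^2$. As usual, a log-concave measure may be supported on an affine subspace. Let $\mathcal P_{\rm ind}\subset\mathcal P_{\rm lc}$ consist of the measures with independent coordinates.

Fix $\eta\in[0,1)$. With the norm $\|\cdot\|_\Gamma$ defined below, the class of Brenier potentials is
$$\mathcal F=\{\varphi=\tfrac12\|\cdot\|^2-\phi:\ \|\phi\|_\Gamma\le1,\ \varphi\text{ is $\eta$-strongly convex on }\ell^2\}.$$
By the equality case of Fenchel's inequality, $\nabla\varphi$ is the unique OT map from $P$ to $(\nabla\varphi)_\#P$, even for degenerate $P$. The minimax risk is
$$\mathscr R_n(\mathcal P)=\inf_{\widehat T}\ \sup_{P\in\mathcal P,\ \varphi_0\in\mathcal F}\mathbb E\|\widehat T-\nabla\varphi_0\|_P^2 .$$

## 3. Function spaces for the potentials

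### 3.1. Smoothness weights

For $l\in\mathbb Z_0^\infty$, define $s=s(l)$ by $\lfloor2^{s_i-1}\rfloor\le|l_i|<2^{s_i}$. The *block* of frequencies with scale $s$ has $2^{|s|}$ elements.

A weight $\Gamma:\mathbb N_0^\infty\to[0,\infty)$ is *admissible* if $\Gamma(ks)=k\Gamma(s)$ for integers $k\ge0$ and the following hold.

- **(W1)** For some $\kappa>0$, we have $|s|+4s_{(1)}\le(2-\kappa)\Gamma(s)$ for all $s$.
- **(W2)** As $S\to\infty$, the set $\{\Gamma\le S\}$ has $2^{o(S)}$ elements, all supported in the first $S^{O(1)}$ coordinates.

Write $\Gamma(l)=\Gamma(s(l))$. The space $H^\Gamma$ consists of the real functions $\phi=\sum_{l\ne0}\hat\phi(l)\psi_l$ with
$$\|\phi\|_\Gamma^2=\sum_l4^{\Gamma(l)}|\hat\phi(l)|^2<\infty.$$

**Lemma 2.** *For $S\ge0$, we have $\sum_{\Gamma(l)>S}\|l\|^2|\hat\phi(l)|\lesssim2^{-\kappa S/4}\|\phi\|_\Gamma$. In particular, $\phi$, $\nabla\phi$ and $\nabla^2\phi$ are bounded on $\ell^2$ by $C\|\phi\|_\Gamma$.*

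*Proof.* On block $s$ we have $\|l\|^2\le|s|4^{s_{(1)}}$. By (W1) and (W2),
$$\sum_{\Gamma(l)>S}\|l\|^44^{-\Gamma(l)}\le\sum_{\Gamma(s)>S}4\Gamma(s)^22^{-\kappa\Gamma(s)}\lesssim2^{-\kappa S/2}.$$
Now apply the Cauchy–Schwarz inequality. ∎

### 3.2. Examples

Let $a_1\le a_2\le\cdots$ satisfy $a_i\gtrsim i^q$. The first two examples are the spaces $H^{\gamma+2}$ of [PI], in their range $\alpha\le1$. For both,
$$\Gamma=(1+2\alpha)\gamma,\qquad b_i=\frac1{(1+2\alpha)a_i}.$$

**Example 1 (mixed).** Take $\gamma(s)=\sum_ia_is_i$, $\alpha=1/a_1$ and $q>0$. Then $\Gamma(s)=\sum_is_i/b_i$.

**Example 2 (anisotropic).** Take $\gamma(s)=\max_ia_is_i$, $\alpha=\sum_i1/a_i$ and, as in [PI′], $q>1$. Then $\Gamma(s)=\max_is_i/b_i$ and $B_1\le1/3$.

**Example 3.** With either $\gamma$ and $\alpha<2$, take $\Gamma(s)=\gamma(s)+2s_{(1)}$. This is the periodic analogue of the norm in [PI′].

In each case (W1) follows from $|s|\le\alpha\gamma(s)$. The set $\{\gamma\le S\}$ involves $O(S^{1/q})$ coordinates. In the mixed case its size is at most $2^{\varepsilon S}\prod_i(1-2^{-\varepsilon a_i})^{-1}$ for every $\varepsilon>0$. In the anisotropic case it is at most $S^{O(S^{1/q})}$. This gives (W2).

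### 3.3. Rate indices

For an admissible weight, define
$$\theta_-=\sup_{s\ne0}\frac{|s|-2s_{(1)}}{\Gamma(s)-s_{(1)}},\qquad 
\theta_+=\sup_{s\ne0}\frac{|s|-s_{(1)}-s_{(2)}}{\Gamma(s)-\frac12(s_{(1)}+s_{(2)})}\in(0,2].$$
For Example 2 and $p\in\{1,2\}$, also define
$$\theta_j=\frac{B_{j+3}}{1-\frac12\sum_{i\le j}b_i-b_{j+2}},\qquad 
\theta^{(p)}=\frac{B_3}{1-\frac12(b_1+b_2)+pb_3},$$
$$\theta_{\rm ind}=\max_{j\ge0}\theta_j,\qquad\theta_{\rm lc}=\max\{\theta_0,\theta^{(1)}\}.$$
These anisotropic indices are all smaller than $B_1\le1/3$, and $\theta_j\to0$.

## 4. Fundamental limits: lower bounds

### 4.1. Statement

**Theorem 3.** *The risk is at least $n^{-2/(2+\theta)-o(1)}$ in each of the following cases, even if the source is Gaussian and known.*

1. *(i) Any admissible $\Gamma$, over $\mathcal P_{\rm ind}$, with $\theta=\theta_-$.*
2. *(ii) Example 2, over $\mathcal P_{\rm ind}$, with $\theta=\theta_{\rm ind}$.*
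3. *(iii) Example 2, over $\mathcal P_{\rm lc}$, with $\theta=\theta_{\rm lc}$.*
4. *(iv) Example 2, over the nondegenerate Gaussian measures in $\mathcal P_{\rm lc}$, with $\theta=\theta^{(2)}$.*

### 4.2. Proof outline

We place a Gaussian source on a subspace $E$, which may depend on $n$. We then construct many potentials whose gradients are tangent to $E$, since a displacement out of $E$ would be detected at once. In (i) and (ii), $E$ is a coordinate subspace. In (iii), $E$ ties the two roughest coordinates to two very smooth ones, and a Taylor polynomial makes the gradient tangent. A second-order Taylor polynomial allows us to thicken $E$, which gives (iv). The proof is in Appendix A.

## 5. Attainability: upper bounds

### 5.1. The estimator

Let $\varphi^*(y)=\sup_{x\in\ell^2}\{\langle x,y\rangle-\varphi(x)\}$, and set
$$\widehat\varphi\in\operatorname*{argmin}_{\varphi\in\mathcal F}\frac1n\sum_{i=1}^n\{\varphi(X_i)+\varphi^*(Y_i)\},\qquad\widehat T=\nabla\widehat\varphi .$$
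By Lemma 2, $\mathcal F$ is compact in the uniform distance, so a measurable minimizer exists.

### 5.2. Statement

**Theorem 4.** *The worst-case risk of $\widehat T$ is at most $n^{-2/(2+\theta)+o(1)}$ in each of the following cases.*

1. *(i) Any admissible $\Gamma$, over $\mathcal P_{\rm lc}$, with $\theta=\theta_+$.*
2. *(ii) Example 2, over $\mathcal P_{\rm ind}$, with $\theta=\theta_{\rm ind}$.*
3. *(iii) Example 2, over $\mathcal P_{\rm lc}$, with $\theta=\theta_{\rm lc}$.*

### 5.3. Proof outline

**Step I.** We bound the risk by the singular values of an embedding into $L^2(P)$ (Appendix B).

**Step II.** We smooth a function by moving its argument slightly toward an average of independent samples from $P$. Log-concavity makes this operation bounded on $L^2(P)$. It also removes the frequencies that oscillate rapidly under $P$ (Appendix C).

**Step III.** One such smoothing proves (i), and a tensor product proves (ii). For (iii) we compose a chain of localized smoothings, which trade resolution in $x_1$ for resolution in the other coordinates (Appendix D).

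### 5.4. Discussion of the rates

**Corollary 5.** *In Examples 1 and 3, both $\mathscr R_n(\mathcal P_{\rm ind})$ and $\mathscr R_n(\mathcal P_{\rm lc})$ equal $n^{-2/(2+\theta_-)+o(1)}$. In Example 2,*
$$\mathscr R_n(\mathcal P_{\rm ind})=n^{-2/(2+\theta_{\rm ind})+o(1)},\qquad\mathscr R_n(\mathcal P_{\rm lc})=n^{-2/(2+\theta_{\rm lc})+o(1)}.$$
*We have $\theta_{\rm lc}>\theta_{\rm ind}$ if and only if $b_1>b_2+2b_3$. If $b_1>b_2+4b_3$, nondegenerate Gaussian sources already give a slower rate than $\mathcal P_{\rm ind}$.*

*Proof.* Theorems 3(i) and 4(i) imply $\theta_-\le\theta_+$. The ratios defining these indices agree when $s_{(1)}=s_{(2)}$. So it suffices to show that such $s$ determine $\theta_+$.

In Example 3, lower the largest entry of $s$ to the second largest. This preserves the numerator and does not increase the denominator.

In Example 1, sorting $s$ in decreasing order does not increase $\Gamma(s)$. On decreasing sequences the numerator and denominator are linear. The supremum is therefore reached on the indicator of some $\{1,\dots,k\}$ with $k\ge3$. This also gives the formula in Theorem 1.

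In Example 2, $\theta^{(p)}>\theta_0$ if and only if $b_1>b_2+2pb_3$. For $j\ge1$, put $\Delta=b_3+\dots+b_{j+2}$. The numerator of $\theta_j$ is $B_3-\Delta$. Its denominator is at least $1-\frac12(b_1+b_2+\Delta)$, which falls short of the denominator of $\theta^{(p)}$ by at most $\frac52\Delta$. Since $\frac52\theta^{(p)}<1$, we get $\theta_j<\theta^{(p)}$. The comparisons follow. ∎

For instance, $a_i=\pi^2i^2/6$ satisfies both conditions. It gives $\theta_{\rm ind}\approx0.084$ and $\theta_{\rm lc}\approx0.089$, while the entropy bound gives $1/3$.

## 6. Conclusion

Log-concavity can replace density bounds in the estimation of $\gamma$-smooth OT maps. Dependence leaves the mixed exponent unchanged. Whether it changes the anisotropic exponent is decided by the three roughest coordinates. We have not determined the factors $n^{o(1)}$, or the exact anisotropic exponent when only nondegenerate sources are allowed.

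## Appendix A. Proof of the lower bounds (Theorem 3)

Constants here may depend on the number of active coordinates. This number is fixed as $n\to\infty$.

**Lemma 6.** *Let $E$ be a subspace of $\mathbb R^{k}$, with orthogonal projection $\pi$. Let $P$ be a centered Gaussian measure on $E$ with covariance $\Sigma\gtrsim I_E$ and $\operatorname{tr}\Sigma\le D^2/2$. Let $V\subset H^\Gamma$ be a space of trigonometric polynomials on $\mathbb R^k$ of dimension $M\ge4$. Suppose that, for some $\rho>0$, $t\ge0$ and $p\in\{1,2\}$, every $f\in V$ satisfies*
$$f(x)-f(\pi x)=O_f(\|x-\pi x\|^{p+1}),\qquad\|\nabla f\|_P\gtrsim\rho\|f\|_\Gamma,\qquad\|\nabla^2(f|_E)\|_P\lesssim2^t\|\nabla f\|_P .$$
*Then the minimax risk with known source $P$ is $\gtrsim\min\{\rho^2,M4^{-t}/n\}$. If $p=2$, the same holds for some nondegenerate Gaussian source in $\mathcal P_{\rm lc}$.*

*Proof.* Put $\varepsilon^2=c\min\{\rho^2,M4^{-t}/n\}$ with $c$ small. By a volume argument, the ball $\{f\in V:\|\nabla f\|_P\le\varepsilon\}$ contains $2^M$ points that are $\varepsilon/2$-separated. By Lemma 2, each has $\frac12\|\cdot\|^2-f\in\mathcal F$ and $\|\nabla^2f\|_{\rm op}\le1/2$.

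The first hypothesis gives $\nabla f\in E$ on $E$. Hence $T=\mathrm{Id}-\nabla f$ is a diffeomorphism of $E$. A change of variables and Gaussian integration by parts, both within $E$, give
$$\begin{aligned}
\mathrm{KL}(T_\#P\,\|\,P)&=\mathbb E\big[\tfrac12\|\Sigma^{-1/2}\nabla f\|^2-\Delta f-\log\det(I-\nabla^2f)\big]\\
&\le\mathbb E\big[\tfrac12\|\Sigma^{-1/2}\nabla f\|^2+\|\nabla^2f\|_{\rm HS}^2\big].
\end{aligned}\tag{1}$$
The right side is $\lesssim4^t\varepsilon^2\le cM/n$. Fano's inequality gives the claim.

Now let $p=2$. Add independent $N(0,\zeta^2I)$ noise on $\mathbb R^k\cap E^\perp$. Also add a small independent nondegenerate Gaussian in the remaining coordinates, which affects neither losses nor divergences. The function $f-f\circ\pi$ has gradient $O_f(\|x-\pi x\|^2)$ and Hessian $O_f(\|x-\pi x\|)$. So, for fixed $n$ and $\zeta\to0$, the separations and the right side of (1), now computed in $\mathbb R^k$, converge to their previous values. ∎

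In each application we will have $\rho\asymp2^{-uS}$ and $M4^{-t}\asymp2^{vS}$ for all large integers $S$. Choosing $2^{(2u+v)S}\asymp n$ gives the lower bound $n^{-2/(2+v/u)}$. We also use that, for periodic functions, the $L^2$ norm under a fixed nondegenerate Gaussian is comparable to $\|\cdot\|_2$.

**Proof of (i).** Fix $s$ supported in $\{1,\dots,k\}$ with $|s|>2s_{(1)}$. Take an isotropic Gaussian on $E=\mathbb R^k$. Let $V$ consist of the real functions with spectrum in block $Ss$, and put $t=Ss_{(1)}$. Parseval's identity verifies the hypotheses with $u=\Gamma(s)-s_{(1)}$ and $v=|s|-2s_{(1)}$. Take the supremum over $s$.

**Proof of (ii).** Let $K_m(x)$ be the average of $\cos(2\pi hx)$ over the integers $|h|\le m/8$. Then
$$K_m(0)=1,\qquad K_m'(0)=0,\qquad\|K_m\|_2^2\asymp1/m.$$
The function $K_m(\cdot/m)$ is at least $1/2$ on $[-\frac12,\frac12]$. It and its first two derivatives are bounded uniformly in $m$.

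Fix $j\ge0$ and $k\ge j+3$. Take an isotropic Gaussian on the span $E$ of coordinates $j+1,\dots,k$. Put $t=b_{j+2}S$ and $m_i=\lceil2^{b_iS}\rceil$. Let $V$ consist of the functions
$$f=g(x_{j+1},\dots,x_k)\prod_{i\le j}K_{m_i}(x_i),$$
where $g$ is real with spectrum in the block $s_i=\lfloor\min(t,b_iS)\rfloor$, $j<i\le k$.

All frequencies of $f$ have $\Gamma\le S+O(1)$. Therefore
$$\|f\|_\Gamma\lesssim2^S\prod_{i\le j}m_i^{-1/2}\|g\|_2,\qquad\|\nabla f\|_P\asymp2^t\|g\|_2,\qquad\|\nabla^2(f|_E)\|_P\lesssim4^t\|g\|_2.$$
Lemma 6 applies with $p=1$, $u=1-\frac12\sum_{i\le j}b_i-b_{j+2}$ and $v=b_{j+3}+\dots+b_k$. Letting $k\to\infty$ gives $\theta_j$.

**Proof of (iii) and (iv).** Fix $k\ge3$. Put $t=b_3S$ and $m_i=\lceil2^{(b_i-b_3)S}\rceil$ for $i=1,2$. Define
$$E=\{x\in\mathbb R^{k+2}:x_{k+1}=m_1x_1,\ x_{k+2}=m_2x_2\}.$$
The coordinates $y=(x_{k+1},x_{k+2},x_3,\dots,x_k)$ on $E$ distort distances by at most $\sqrt2$. Let them be independent $N(0,D^2/(4k))$ variables.

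For real $g$ with spectrum in the block $s_i=\lfloor\min(t,b_iS)\rfloor$, $i\le k$, put
$$F(x)=K_{m_1}(x_1)K_{m_2}(x_2)\,g(m_1x_1,m_2x_2,x_3,\dots,x_k),$$
$$\tau_i(x)=\frac{m_i}{1+m_i^2}\cdot\frac{\sin\big(2\pi(x_{k+i}-m_ix_i)\big)}{2\pi},\qquad 
f=\sum_{\mu_1+\mu_2\le p}\frac{\tau_1^{\mu_1}\tau_2^{\mu_2}}{\mu_1!\,\mu_2!}\,\partial_1^{\mu_1}\partial_2^{\mu_2}F .$$
Let $V$ be the space of these $f$. We check the hypotheses of Lemma 6.

First, $\tau_i(x)=(\pi x)_i-x_i+O(\|x-\pi x\|^3)$. Hence $f=F$ on $E$, and Taylor's formula gives the first hypothesis.

Second, $f|_E=K_{m_1}(y_1/m_1)K_{m_2}(y_2/m_2)g(y)$. It follows that
$$\|\nabla f\|_P\ge\|\partial_3f\|_P\gtrsim2^t\|g\|_2,\qquad\|\nabla^2(f|_E)\|_P\lesssim4^t\|g\|_2 .$$
In particular, $g\mapsto f$ is injective.

Third, $f$ has degree $O(2^{b_iS})$ in $x_i$ for $i\le k$, and degree at most $2$ in $x_{k+1},x_{k+2}$. Thus $\|f\|_\Gamma\lesssim2^S\|f\|_2$. For $i=1,2$, we have $|\tau_i|\le1/m_i$, and $F$ has degree $O(m_i2^t)$ in $x_i$. Thus $\|f\|_2\lesssim2^{pt}\|F\|_2$. The frequencies $h+m_il_i$ with $|h|\le m_i/8$ are distinct, so $\|F\|_2\asymp(m_1m_2)^{-1/2}\|g\|_2$.

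We may therefore take $\rho=2^{(1-p)t-S}(m_1m_2)^{1/2}$. This gives $u=1-\frac12(b_1+b_2)+pb_3$ and $v=b_3+\dots+b_k$. Letting $k\to\infty$ gives $\theta^{(p)}$. The case $p=1$, together with (ii), proves (iii). The case $p=2$ proves (iv). ∎

## Appendix B. Reduction to singular values

We use four published facts.

- **(F1)** A log-concave measure on $\mathbb R^d$ has a log-concave density on the affine hull of its support. Log-concavity is preserved by linear maps and by reweighting with a log-concave function [Bor].
- **(F2)** A real log-concave variable $Y$ with standard deviation $\sigma>0$ has density at most $1/\sigma$, and $\Pr(|Y-\mathbb EY|>r\sigma)\le e^{1-r}$ [LV, Section 5].
- **(F3)** For log-concave $\nu$, we have $\operatorname{Var}_\nu f\le C\,\mathbb E_\nu\|X-\mathbb EX\|^2\,\|\nabla f\|_\nu^2$ [Bob].
- **(F4)** Let $M_i$ be i.i.d. positive semidefinite $r\times r$ matrices with mean $I$ and norm at most $R$. Then $n^{-1}\sum_{i\le n}M_i\succeq I/2$ except with probability $re^{-n/(8R)}$ [Tr].

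Let $\theta$ be the index to be proved, and put
$$\lambda=n^{-2/(2+\theta)},\qquad N=\lambda^{-\theta/2}=n\lambda.$$
Let $H_n\subset H^\Gamma$ be spanned by the frequencies with $\Gamma(l)\le(4/\kappa)\log_2n$. It has dimension $n^{O(1)}$ and involves only the first $d=(\log n)^{O(1)}$ coordinates. Put $L=\lceil(\log n)^c\rceil$, with a constant $c\ge2$ such that $d\le L$. Throughout, $n$ is large.

**Truncating the source.** Let $\sigma_i$ be the standard deviation of the $i$th coordinate $X^{(i)}$. Condition $P$ on the box $|x_i-\mathbb EX^{(i)}|\le4\sigma_i\log n$, $i\le d$. By (F2), this removes mass at most $n^{-3}$. The loss is bounded by Lemma 2, so the risk changes by $O(n^{-2})$.

Conditioning preserves log-concavity and independence. If $\sigma_i>0$, the new $i$th marginal density is at most $2/\sigma_i$, so its standard deviation is $\gtrsim\sigma_i$. We may therefore assume that there are $z_i\in[0,\infty]$ with
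$$\text{width of }\operatorname{supp}P\text{ in coordinate }i\ =\ L2^{-z_i},\qquad\operatorname{sd}(X^{(i)})\ge2^{-z_i}\qquad(i\le d).\tag{2}$$
For functions of the first $d$ coordinates, we identify $P$ with its marginal on $\mathbb R^d$.

Equip $H_n$ with the norm $\|f\|_\lambda^2=\|\nabla f\|_P^2+\lambda\|f\|_\Gamma^2$, and let $J:H_n\to L^2(P)$ be the restriction map. We complexify when convenient, which does not change singular values.

Fix an integer $1\le t\le\log_2\dim H_n$. Call an operator $A:H_n\to L^2(P)$ **small** if it lies within operator norm $\lessapprox2^{-t}$ of an operator of rank $\lessapprox4^tN$. All such bounds will be uniform in $t$ and $P$.

**Lemma 7.** *If $J$ is small for every $t$, then $\mathbb E\|\widehat T-T_0\|_P^2\lessapprox\lambda$.*

*Proof.* Let $J_0f=f-\int f\,dP$. By (F3) and the hypothesis, there is $\Xi=n^{o(1)}$ such that $\|J_0\|\le\Xi$ and at most $\Xi4^tN$ singular values of $J_0$ exceed $\Xi2^{-t}$. Summing over the $O(\log n)$ values of $t$ gives $\|J_0\|_{\rm HS}^2\lessapprox N$.

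Write $Y_i=T_0(X_i')$ with $X_i'\sim P$. Let $P_n$ and $P_n'$ be the empirical measures of the $X_i$ and the $X_i'$, and put $f=\widehat\varphi-\varphi_0$. By Lemma 2, $\nabla^2\widehat\varphi\preceq\beta I$ for a constant $\beta$. Evaluating the supremum in $\widehat\varphi^*$ at $x-\nabla f(x)/\beta$ gives
$$\widehat\varphi^*(T_0x)\ge\varphi_0^*(T_0x)-f(x)+\|\nabla f(x)\|^2/(2\beta).$$
Minimality of $\widehat\varphi$ then gives $P_n'\|\nabla f\|^2\le2\beta(P_n'-P_n)f$.

Let $g$ be the Fourier projection of $f$ onto $H_n$. Then $\|g\|_\Gamma\le2$. By Lemma 2, $f-g$ and its gradient are uniformly $O(1/n)$.

Apply (F4) to the quadratic forms $h\mapsto\|\nabla h(X_i')\|^2+\lambda\|h\|_\Gamma^2$ on $H_n$, with $R\lesssim1/\lambda$. Except with probability $O(1/n)$,
$$\|g\|_\lambda^2\le2P_n'\|\nabla g\|^2+8\lambda\lesssim W\|g\|_\lambda+\lambda,\qquad W=\sup_{\|h\|_\lambda\le1}|(P_n'-P_n)h|.$$
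On this event, $\|g\|_\lambda^2\lesssim W^2+\lambda$. Finally, $\mathbb EW^2=2\|J_0\|_{\rm HS}^2/n\lessapprox\lambda$. ∎

An operator $A$ is small in each of three situations:

- $\|A\|\lessapprox2^{-t}$;
- $\|A\|_{\rm HS}^2\lessapprox N$;
- $A$ maps the unit ball to within $n^{O(1)}2^{-L}$ of a space of dimension $\lessapprox4^tN$.

Smallness is preserved by sums of $n^{o(1)}$ terms, and by composition with operators of bounded norm on $L^2(P)$. Since $\|f\|_\lambda^2\ge\lambda\|f\|_\Gamma^2$, we also have
$$\|A\|_{\rm HS}^2\le\lambda^{-1}\sum_l4^{-\Gamma(l)}\|A\psi_l\|_P^2,\qquad\sum_l\|l\|\,|\hat f(l)|\lesssim n\|f\|_\lambda.\tag{3}$$

## Appendix C. Smoothing under a log-concave measure

Let $\nu$ be a compactly supported log-concave measure in dimension at most $L$, and let $0<\delta\le L^{-6}$. Let $\bar Z$ be the mean of $L$ independent samples from $\nu$. Define
$$U_{\nu,\delta}\,g(x)=\mathbb E\,g\big(x+\delta(\bar Z-x)\big),\qquad R_ig(x)=\int_0^\delta\mathbb E\big[(x_i-\bar Z_i)\,g(x+\tau(\bar Z-x))\big]d\tau .$$
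Write $U=U_{\nu,\delta}$. For smooth $g$, we have $g-Ug=\sum_iR_i\partial_ig$. Let $\omega_i$ be the width of the support of $\nu$ in coordinate $i$. Let $\sigma_\nu(\xi)$ be the standard deviation of $\langle\xi,X\rangle$ under $\nu$, which is a seminorm in $\xi$.

**Lemma 8.**

*(a) On $L^2(\nu)$, we have $\|U\|\le e^{1/L}$ and $\|R_i\|\le2\delta\omega_i$.*

*(b) We have $U\psi_\xi=c_\xi\psi_{(1-\delta)\xi}$ with $|c_\xi|\le1$. If $\sigma_\nu(\xi)\ge L/\delta$, then $|c_\xi|\le2^{-L}$.*

*(c) Let $E\subset E'$ be subspaces of dimensions $j\le j'$, let $\xi_0$ be a vector, and let $r\ge1$. There is a space of dimension at most $\delta^{-j}(CrL^2)^{j'}$ that approximates $U\psi_\xi$ to within $2^{-L}$ in $L^2(\nu)$ for every*
$$\xi\in\xi_0+E+\{\zeta\in E':\sigma_\nu(\zeta)\le r\}.$$

*Proof.* (a) Let $p$ be the density of $\nu$ on its affine hull, of dimension $k\le L$. Let $X,Z\sim\nu$ be independent. The density of $(1-\tau)X+\tau Z$ at $y$ is
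$$(1-\tau)^{-k}\int p(x)p(z)\,dz,\qquad x=\frac{y-\tau z}{1-\tau}.$$
Log-concavity gives $p(x)p(z)\le p(y)\,p(x)^\tau p(z)^{1-\tau}$. By Hölder's inequality, the density is at most
$$p(y)(1-\tau)^{-k}\Big(\frac{1-\tau}\tau\Big)^{k\tau}\le p(y)\,e^{2k\sqrt\tau}.$$
For $\tau\le\delta$, the point $X+\tau(\bar Z-X)$ is obtained from $X$ by $L$ successive convex combinations with fresh samples, each of weight at most $\delta$. Its law is therefore bounded by $e^{2L^2\sqrt\delta}\nu\le e^{2/L}\nu$. Jensen's inequality gives both bounds.

(b) We have $c_\xi=(\mathbb Ee^{2\pi\mathrm iY})^L$, where $Y=\delta\langle\xi,Z\rangle/L$. If $\operatorname{sd}(Y)\ge1$, its density is unimodal and bounded by $1$, so has total variation at most $2$. Integration by parts gives $|\mathbb Ee^{2\pi\mathrm iY}|\le1/\pi$.

(c) By (b), we need only treat $\sigma_\nu(\xi)\le L/\delta$. Fix a small constant $c_0>0$. Cover the range of $\zeta$ by $(Cr)^{j'}$ balls of $\sigma_\nu$-radius $c_0$. For each ball, the relevant vectors of $E$ form a set of $\sigma_\nu$-diameter $O(L/\delta)$, which is covered by $(CL/\delta)^j$ such balls.

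Thus $\xi=\xi'+\zeta'$, where $\xi'$ is one of $(Cr)^{j'}(CL/\delta)^j$ centers, $\zeta'\in E'$, and $\sigma_\nu(\zeta')\le2c_0$. Replace $\psi_{(1-\delta)\zeta'}$ by its Taylor polynomial of degree less than $L$ about the mean of $\nu$. By the tail bound in (F2), the $L^2(\nu)$ error is at most $(C'c_0L)^L/L!$ for an absolute constant $C'$. This is at most $2^{-L}$ for small $c_0$. These polynomials depend on $j'$ fixed linear forms, so they span at most $L^{j'}$ dimensions. ∎

## Appendix D. Proof of the upper bounds (Theorem 4)

By Lemma 7, it suffices to show that $J$ is small. Put $U=U_{P,\delta}$ with $\delta=L^{-6}2^{-t}$. By (2) and Lemma 8(a),
$$\|f-Uf\|_P\le2^{-t}\|\nabla f\|_P.\tag{4}$$

### D.1. Admissible weights

Let $\theta=\theta_+$, and let $f_s$ be the part of $f$ in block $s$. There are $n^{o(1)}$ blocks in $H_n$. By (4), it suffices to show that each map $f\mapsto Uf_s$ is small.

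Block $s$ lies in $M_s=2^{|s|-s_{(1)}-s_{(2)}}$ two-dimensional affine planes. Apply Lemma 8(c) to each plane, with $j=j'=2$. With (3), this places the image of the unit ball within $n^{O(1)}2^{-L}$ of a space of dimension $\lessapprox4^tM_s$.

By (3), the squared Hilbert–Schmidt norm of the same map is at most $M_s'=\lambda^{-1}2^{|s|-2\Gamma(s)}$. The definition of $\theta_+$ gives
$$\min\{M_s,M_s'\}\le M_s^{1-\theta/2}(M_s')^{\theta/2}\le\lambda^{-\theta/2}=N.$$
So the map is small by one criterion or the other. This proves (i). ∎

From now on we consider Example 2. Here $d=O((\log n)^{1/q})$ with $q>1$, so
$$L^{O(d)}=n^{o(1)}.$$
Frequencies with $\Gamma(l)\le S$ satisfy $|l_i|\le2^{b_iS}$. At most $2^d2^{B_1S}$ of them occur in $H_n$.

### D.2. Independent coordinates

Let $\theta=\theta_{\rm ind}$ and $P=\bigotimes_iP_i$. Define
$$G=\bigotimes_{i\le d}U_{P_i,\delta_i},\qquad\delta_i=L^{-6}2^{-(t-z_i)_+}.$$
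Telescoping over the coordinates, with (2) and Lemma 8(a), gives $\|f-Gf\|_P\le2^{-t}\|\nabla f\|_P$. It remains to treat $G$ on each of the $O(\log n)$ shells $S-1<\Gamma(l)\le S$.

Put $Z=\{i\le d:z_i>t\}$ and $M=\prod_{i\notin Z}2^{\min(t,b_iS)}$. In coordinate $i$, use either Lemma 8(c) or the span of all frequencies up to $2^{b_iS}$. Tensorizing gives an approximating space of dimension $\lessapprox M$.

By Lemma 8(b), $\|G\psi_l\|_P\le2^{-L}$ unless $|l_i|\le L^72^t$ for every $i\notin Z$. By (3), the squared Hilbert–Schmidt norm on the shell is therefore $\lessapprox1+M'$, where
$$M'=\lambda^{-1}4^{-S}M\prod_{i\in Z}2^{b_iS}.$$
As before, $\min\{4^{-t}M,M'\}\le(4^{-t}M)^{1-\theta/2}(M')^{\theta/2}\le N2^\Phi$, where
$$\Phi=\sum_i\max\{\min(t,b_iS),\ \theta b_iS/2\}-(2-\theta)t-\theta S.$$
The second entry of the maximum is the larger one on a finite initial segment $i\le j$. The concave function $t'\mapsto\sum_{i>j}\min(t',b_iS)-(2-\theta)t'$ is largest at $t'=b_{j+2}S$, because $0<\theta<1$. Hence
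$$\Phi\le S\Big[B_{j+3}-\theta\Big(1-\tfrac12\sum_{i\le j}b_i-b_{j+2}\Big)\Big]\le0.$$
This proves (ii). ∎

### D.3. Dependent coordinates

Let $\theta=\theta_{\rm lc}$, $z=z_1$ and $y=\min\{b_1-b_2,2b_3\}$. Then $\theta=2B_3/(2-b_1-b_2+y)$. Define $S_*$ by $N=2^{B_3S_*}$. A direct calculation gives
$$\lambda^{-1}2^{-(2-B_1)S}=N\,2^{\,yS_*-(2-B_1)(S-S_*)}.\tag{5}$$
Write $f_{\le S}$ and $f_{>S}$ for the parts of $f$ with $\Gamma(l)\le S$ and $\Gamma(l)>S$.

**Step 1: localized smoothing.** Let $0\le S=O(\log n)$ and $(t-z)_+\le w\le t$. Put
$$I=\{1\}\cup\{i\in\{2,3\}:b_iS>t\},\qquad h_i=\begin{cases}2^{w-t},&i\in I,\\2^{-b_iS},&i\notin I.\end{cases}$$
Note that $1\le1/h_i\le2^{b_iS}$ for every $i\ge2$.

Let $\chi$ be the $L$-fold convolution of $\mathbf 1_{[-1/2,1/2]}$. The functions $\chi_c(x)=\prod_{i\le d}\chi(x_i/h_i-c_i)$, $c\in\mathbb Z^d$, are log-concave and sum to one. Each is supported in a box with sides $Lh_i$. Keep only those with $\int\chi_c\,dP>0$. By (2) and $w\ge t-z$, their number is $\lessapprox\prod_{i=2}^dh_i^{-1}$.

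The probability measures $\nu_c\propto\chi_cP$ are log-concave. Let $U_c$ and $R_{c,i}$ be their operators from Appendix C, with $\delta=L^{-6}2^{-w}$. Define
$$G=\sum_c\chi_cU_c,\qquad R_i=\sum_c\chi_cR_{c,i}.$$
Then $g-Gg=\sum_iR_i\partial_ig$ in $L^2(P)$. Using $|\sum_c\chi_cg_c|^2\le\sum_c\chi_c|g_c|^2$ and Lemma 8(a), we get
$$\|G\|\le e^{1/L},\qquad\|R_i\|\le2^{-w}h_i\qquad\text{on }L^2(P).\tag{6}$$

**Step 2: approximate rank.** Let $\Lambda_S=\{\xi\in\mathbb R^d:|\xi_i|\le4\cdot2^{b_iS}\text{ for all }i\ge2\}$. Call $g$ *$S$-limited* if $g=\int\psi_\xi\,d\mu(\xi)$, where the complex measure $\mu$ has total variation $n^{O(1)}$ and variation at most $n^{O(1)}2^{-L}$ outside $\Lambda_S$.

*Claim A.* The operator $G$ maps $S$-limited functions to within $n^{O(1)}2^{-L}$ of a fixed space of dimension
$$\lessapprox2^{\,w+\min(t,b_2S)+\min(t,b_3S)+B_4S}.\tag{7}$$

For $\xi\in\Lambda_S$, the coordinates outside $I$ form a vector of $\sigma_{\nu_c}$-seminorm at most $4dL$. Lemma 8(c), with $E=\mathbb R^I$ and $E'=\mathbb R^d$, approximates $U_c\psi_\xi$ by a space $V_c$ of dimension $\lessapprox2^{w|I|}$. So $G\psi_\xi$ is within $2^{-L}$ of $\sum_c\chi_cV_c$. Multiplying by the number of cells gives (7). Integrate against $\mu$, using $|G\psi_\xi|\le1$ outside $\Lambda_S$. This proves the claim.

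*Claim B.* If $\|f\|_\lambda\le1$, then $R_i\partial_if_{\le S}$ is $S'$-limited for every $S'\ge S-1$.

The function $\chi_cR_{c,i}\psi_l$ is an integral over $\tau$ of the functions
$$\chi_c\psi_{(1-\tau)l}\qquad\text{and}\qquad(x_i-c_ih_i)\chi_c\psi_{(1-\tau)l},$$
with coefficients bounded by $L$. Since $\hat\chi(\xi)=(\sin\pi\xi/(\pi\xi))^L$, we have $\int|\hat\chi|\le1$ and $\int|\hat\chi'|\lesssim L$. Both integrals are $O(2^{-L})$ outside $[-1,1]$.

Hence, up to mass $L^{O(1)}2^{-L}$, the spectrum satisfies $|\xi_k|\le|l_k|+1/h_k\le2\cdot2^{b_kS}$ for all $k\ge2$. This region lies in $\Lambda_{S'}$. Summing over $c$ and $l$ with (3) proves the claim.

**Step 3: a chain of constant rank.** Define $w(S)$ by
$$w(S)+\min(t,b_2S)+\min(t,b_3S)+B_4S=2t+B_3S_*.\tag{8}$$
With this choice, the bound (7) is $4^tN$. The function $w$ is continuous, has slope at most $-B_4$, and satisfies $w(S_*)\ge t$. We can therefore choose
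$$S_*\le S_0<\dots<S_K,\qquad S_j-S_{j-1}\le1,\qquad w(S_0)=t,\qquad w(S_K)=(t-z)_+,$$
with $K,S_K=O(\log n)$. Let $G_j$, $R_{j,i}$ and $I_j$ be the objects of Step 1 for $(S_j,w(S_j))$.

We need two consequences of (8). Bounding both minima by $t$ gives $w(S)\ge b_3S_*-B_4(S-S_*)$. Since $y\le2b_3$ and $2B_4\le2-B_1$, equation (5) yields
$$\lambda^{-1}2^{-(2-B_1)S-2w(S)}\le N\qquad(S\ge S_*).\tag{9}$$
If $z<t$, bound the minima by $b_2S$ and $b_3S$ instead. At $S=S_K$ this gives $t+z\le b_2S_K+B_3(S_K-S_*)$. Since $y\le b_1-b_2$ and $B_3\le2-B_1$, equation (5) yields
$$\lambda^{-1}2^{-(2-B_1)S_K-(b_1S_K-t-z)_+}\le N.\tag{10}$$
If $z\ge t$, then $w(S_K)=0$, and (10) follows from (9).

**Step 4: telescoping.** In $L^2(P)$,
$$f=(f-G_0f)+\sum_{j=1}^KG_0\cdots G_{j-1}(f-G_jf)+G_0\cdots G_K\big[(f-Uf)+Uf_{\le S_K}+Uf_{>S_K}\big].$$
Since $K<L$, all products of the $G_j$ here have norm at most $e$. We show that every term defines a small operator of $f$.

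*The first term* has norm at most $\sqrt d\,2^{-t}$, by (6) and $w(S_0)=t$.

*For the middle terms,* write
$$f-G_jf=\sum_{i\in I_j}R_{j,i}\partial_if+\sum_{i\notin I_j}R_{j,i}\partial_if_{\le S_j}+\sum_{i\notin I_j}R_{j,i}\partial_if_{>S_j}.$$
The first sum has norm $\lesssim2^{-t}$ by (6). The second is $S_{j-1}$-limited by Claim B, so it becomes small after applying $G_{j-1}$, by Claim A. By (3) and (6), each term of the third sum has squared Hilbert–Schmidt norm
$$\lesssim4^{-w(S_j)-b_iS_j}\lambda^{-1}\sum_{\Gamma(l)>S_j}l_i^2\,4^{-\Gamma(l)}\lessapprox\lambda^{-1}2^{-(2-B_1)S_j-2w(S_j)}\le N.$$
Here we summed a geometric series over shells, using $2b_i+B_1\le1$, and then applied (9).

*In the last term,* $f-Uf$ is small by (4). The function $Uf_{\le S_K}$ is $S_K$-limited by Lemma 8(b), so it becomes small after applying $G_K$.

It remains to treat $Uf_{>S_K}$. By Lemma 8(b), frequencies with $\sigma_P(l)\ge L^72^t$ contribute $O(n4^{-L})$ to the bound (3). By (2), a line parallel to the first axis contains $O(L^72^{t+z})$ of the other frequencies. The number of these with $\Gamma(l)\le S$ is therefore $\lessapprox2^{B_1S-(b_1S-t-z)_+}$. Summing over shells, the squared Hilbert–Schmidt norm of $f\mapsto Uf_{>S_K}$ is
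$$\lessapprox1+\lambda^{-1}2^{-(2-B_1)S_K-(b_1S_K-t-z)_+}\lesssim N,$$
by (10).

Thus $J$ is a sum of $n^{o(1)}$ small operators. This proves (iii). ∎
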